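# Determinant Two-Sample Tests for Large Matrices: Minimax Optimality and the Price of Vectorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The double projection-averaging statistic (DPCD) of Liu, Li, You and Zhang compares two samples of $p\times q$ matrices through a determinant kernel. It outperforms vectorized tests in simulations, but its power has been studied only in fixed dimension. We analyse it when $p$ and $q$ are large and comparable, without requiring the sample size to grow. For matrix normal data, the DPCD test is minimax rate-optimal simultaneously for the mean, the row covariance and the column covariance. With several bandwidths it attains the same rate, up to logarithms, under convex concentration, with no assumption of normality, independent entries or Kronecker structure. No test based on Euclidean distances or inner products can do this. Such a test needs order $p$ times as many observations for covariance differences. It needs order $(pq)^2$ observations for certain alternatives that the DPCD detects with a bounded number. We also prove a limiting energy inequality for the nuclear norm and determine its equality case.

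**Keywords:** matrix-valued data, high-dimensional two-sample test, maximum mean discrepancy, minimax rate, concentration of measure

## 1. Introduction

In brain imaging, genomics and network analysis, an observation is often a large matrix, and a study may contain only a few dozen of them. Given independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$ in $\mathbb R^{p\times q}$, a basic task is to test

$$H_0:P=Q\qquad\text{versus}\qquad H_1:P\ne Q. \tag{1}$$

The usual approach is to vectorize the matrices and apply the maximum mean discrepancy (MMD; Gretton et al., 2012) or the energy distance (Székely and Rizzo, 2013). In high dimension these tests are efficient against mean shifts (Ramdas et al., 2015). With their usual scaling, however, they respond at leading order only to means and total variances (Zhu and Shao, 2021; Chakraborty and Zhang, 2021). Higher moments become visible only as the sample size passes successive powers of the dimension (Yan and Zhang, 2023).

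Liu, Li, You and Zhang (henceforth LLYZ) proposed the DPCD, which averages over bilinear projections and has a determinant as its kernel. With twenty matrices per group, it detected changes in row and column covariance that the MMD and the energy distance missed. They attributed this to its nonlinear use of singular values. Their theorems cannot confirm this explanation. At the bandwidth they recommend, the DPCD is exponentially small in the dimension, while their bound on its estimation error is of order $n^{-1/2}$.

We show that the advantage is real, that it attains the minimax rate, and that no choice of Euclidean kernel can reproduce it. Our results are the following.

(a) For matrix normal data, the DPCD permutation test attains the minimax separation rate for the mean and both covariance factors at once, including at bounded sample sizes.

(b) Up to logarithmic factors, the same rate holds over a nonparametric class defined by concentration of measure.

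(c) Both guarantees survive independent additive outliers, with arbitrary tails, in any fixed fraction of the observations below one half.

(d) Every test based on the Euclidean geometry of the vectorized data loses a factor $p$ against covariance alternatives. Against certain higher-order alternatives it loses a factor $(pq)^2$, which is sharp up to a logarithm.

(e) The nuclear norm defines a valid energy distance in the large-matrix limit. At level 0.05, four matrices per group detect any difference among the limiting spectra of the within-sample and between-sample differences.

Section 2 introduces a relative version of the DPCD and an information inequality for it. Section 3 treats power, optimality and robustness. Section 4 compares the DPCD with vector-valued methods, and Section 5 discusses the limits of the results. Proofs are given in the Appendices.

## 2. Methodology

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Throughout, $2\le n\le m$, $p,q\ge2$ and $\Lambda^{-1}\le q/p\le\Lambda$. The positive constants $c,C$ may depend on $\Lambda$ and on the other fixed parameters of a statement. They never depend on $p,q,n,m$.

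### 2.1 DPCD for large matrices

For a deterministic $t>0$, put $\gamma=t/p$. Let $a\sim N(0,I_p)$ and $b\sim N(0,I_q)$ be independent. The kernel of LLYZ is

$$K_t(Z)=E_{a,b}\exp(i\sqrt\gamma\,a^TZb)=\det(I_p+\gamma ZZ^T)^{-1/2}, \tag{2}$$

and their statistic is

$$\widehat{\rm DPCD}=\sum_{i\ne j}\frac{K_t(X_i-X_j)}{n(n-1)}-2\sum_{i,j}\frac{K_t(X_i-Y_j)}{nm}+\sum_{i\neq j}\frac{K_t(Y_i-Y_j)}{m(m-1)}. \tag{3}$$

For entries of order one, their recommended $\gamma$ is of order $(pq)^{-1/2}$, so $t$ is of order one.

One correction is needed. Lemma 1 of LLYZ asserts that the laws of all projections $a^TXb$ determine the law of $X$, and this is false when $p,q\ge2$. A uniform rotation of the plane and a uniform reflection both send each fixed vector to a uniform point of the same circle. This is an instance of the known failure of the Cramér–Wold theorem for directions in an algebraic hypersurface (Cuesta-Albertos et al., 2007). We do not use that lemma. The differences that the DPCD detects will be identified directly, within the following class.

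**Definition 1** *A law $P$ on $\mathbb R^{p\times q}$ is $\tau$-concentrated if, for $X\sim P$, every convex 1-Lipschitz function $f$ and every $\lambda\in\mathbb R$,*
$$E\exp\{\lambda(f(X)-Ef(X))\}\le\exp(\lambda^2\tau^2/2).$$

This is the standard convex concentration property (Ledoux, 2001; Adamczak, 2015). It holds for every Gaussian matrix whose $pq\times pq$ covariance has operator norm at most $\tau^2$, and for every $\tau$-Lipschitz image of a standard Gaussian vector. It holds with an absolute $\tau$ for matrices with independent entries in $[-1,1]$, for graphs with independent edges, and for $\sqrt p$ times a uniform rotation.

### 2.2 The relative DPCD

Let $\varphi_P(a,b)=E\exp(i\sqrt\gamma\,a^TXb)$, viewed as an element of $L^2$ under the law of $(a,b)$. For independent $X\sim P$ and $Y\sim Q$, put
$$\kappa_{PQ}=EK_t(X-Y)=\langle\varphi_P,\varphi_Q\rangle .$$
The mean of (3) is $D=\kappa_{PP}-2\kappa_{PQ}+\kappa_{QQ}=\|\varphi_P-\varphi_Q\|_2^2$.

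**Definition 2** *The relative DPCD is $h_t(P,Q)=\{D/(\kappa_{PP}+\kappa_{QQ})\}^{1/2}\in[0,1]$.*

For $Z=X-Y$, define
$$R=(I_p+\gamma ZZ^T)^{-1},\qquad \widetilde R=(I_q+\gamma Z^TZ)^{-1},\qquad E^*_{PQ}F=\frac{E\{K_t(Z)F(Z)\}}{\kappa_{PQ}},$$
and set
$$\Delta_t=\Big|\log\frac{\kappa_{PP}}{\kappa_{QQ}}\Big|+\sqrt\gamma\,\|E^*_{PQ}(RZ)\|+\|E^*_{PP}R-E^*_{QQ}R\|+\|E^*_{PP}\widetilde R-E^*_{QQ}\widetilde R\|.$$

**Theorem 1** *If $P$ and $Q$ are $\tau$-concentrated and $0<t\le\Lambda$, then $h_t(P,Q)\ge c\min(1,\Delta_t)$, where $c=c(\tau,\Lambda)$.*

The four terms of $\Delta_t$ measure differences in overall spread, location, row scatter and column scatter. Although the kernel uses only singular values, it therefore controls entire scatter matrices, eigenvectors included, in the unnormalized Frobenius norm.

## 3. High-dimensional properties

We first show that the relative DPCD controls the power of the test. We then compare the resulting rates with the best possible ones.

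### 3.1 Permutation test

Let $\phi_t$ be the level-$\alpha$ test of (1) that compares (3) with its exact permutation distribution.

**Theorem 2** *Let $P$ and $Q$ be $\tau$-concentrated and $0<t\le\Lambda$. There is $C=C(\tau,\Lambda)$ such that $\phi_t$ has power at least $1-\beta$ whenever*
$$n\,h_t^2(P,Q)\ge \frac{C}{\beta\sqrt\alpha}.$$

Thus the exponentially small size of the DPCD is harmless. The logarithm of the kernel has bounded fluctuations, so the noise is as small as the kernel itself.

### 3.2 Minimax optimality

Write $M_P=EX$, and define the row and column covariances
$$S_P=q^{-1}E(X-M_P)(X-M_P)^T,\qquad \widetilde S_P=p^{-1}E(X-M_P)^T(X-M_P).$$
We measure separation by
$$\rho^2(P,Q)=p^{-1}\|M_P-M_Q\|^2+\|S_P-S_Q\|^2+\|\widetilde S_P-\widetilde S_Q\|^2 .$$

For $\tau\ge2$, let $\mathcal G_\tau$ consist of the laws of $M+\Sigma^{1/2}G\Psi^{1/2}$. Here $M$ is arbitrary, the eigenvalues of $\Sigma$ and $\Psi$ lie in $[\tau^{-1},\tau]$, and $G$ has independent standard normal entries. Let $P_0$ be the law of $G$.

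**Theorem 3** *Let $\Lambda^{-1}\le t\le\Lambda$.*

**(i)** *For all $P,Q\in\mathcal G_\tau$, the test $\phi_t$ has power at least $1-\beta$ whenever $n\min\{1,\rho^2(P,Q)\}\ge C$.*

**(ii)** *For every $0<r\le1/2$ and every level-$\alpha$ test, there is $P\in\mathcal G_\tau$ with $\rho(P,P_0)\ge r$ such that the power at $(P,P_0)$ is at most $\alpha+Cr\sqrt n$. One may require $P$ to differ from $P_0$ only in $M$, only in $\Sigma$, or only in $\Psi$.*

The minimax rate is therefore $\rho\asymp n^{-1/2}$, and the unmodified DPCD attains it for all three parameters. For instance, a bounded number of matrices suffices to detect a change of order one in a single eigenvalue of $\Sigma$.

The rate does not depend on the normal model. Let $\phi^{(J)}$ reject if at least one of the permutation tests with $t=1/J,2/J,\dots,1$ rejects at level $\alpha/J$. This test has level $\alpha$.

**Theorem 4** *Let $P$ and $Q$ be any $\tau$-concentrated laws with $\|M_P-M_Q\|_{\rm op}\le\tau\sqrt p$, and suppose that $n\le e^p$. There are constants $C_1,C_2$ such that, for $J\ge C_1\log^2(np)$, the test $\phi^{(J)}$ has power at least $1-\beta$ whenever*
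$$n\min\{1,\rho^2(P,Q)\}\ge C_2\sqrt J\,\log^4(np).$$

The alternatives constructed for Theorem 3(ii) satisfy these assumptions. With the smallest admissible $J$, the required sample size is thus optimal up to a factor $\log^5(np)$. The entries may be dependent and non-normal, and the two laws need not belong to a common model.

### 3.3 Robustness

Tests built from sample moments can be destroyed by a few large observations. The DPCD keeps its rate.

**Proposition 1** *Let $N$ be any random matrix with $\Pr(N\ne0)\le\epsilon<1/2$, and add an independent copy of $N$ to every observation. Then Theorem 2 holds with $h_t(P,Q)$ replaced by $(1-2\epsilon)h_t(P,Q)$, where $P,Q$ are the uncontaminated laws. Theorems 3(i) and 4 hold with constants that also depend on $\epsilon$.*

No moment of $N$ is required, and its law may change with the dimensions and sample sizes.

## 4. Related Works

We now compare the DPCD with the MMD and the energy distance, and then place our arguments in the literature.

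### 4.1 Tests based on vectorization

Call a possibly randomized test *Euclidean* if it is unchanged when one orthogonal transformation of $\mathbb R^{pq}$ is applied to all vectorized observations. Every function of the pairwise distances and inner products has this property. Examples are the energy distance, nearest-neighbour and spanning-tree tests, and the MMD with any radial kernel, even one selected from the observed distances.

Let $f$ be a Lipschitz function on the unit sphere of $\mathbb R^{p\times q}$ that depends only on the singular values. Suppose that, under the uniform law on the sphere,
$$|f|\le1,\qquad Ef=0,\qquad E\|\nabla f\|^2\le B\,pq. \tag{4}$$
Let $P_f$ have density $1+f(x/\|x\|)$ with respect to $P_0$. The last condition in (4) says that this density has bounded mean squared gradient under $P_0$.

**Theorem 5** **(i)** *For every $0<r\le1/2$, there is $P\in\mathcal G_2$ with $\rho(P,P_0)=r$ such that every Euclidean level-$\alpha$ test has power at most $\alpha+Cr\sqrt{n/p}$ at $(P,P_0)$.*

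**(ii)** *For every $f$ as in (4), every Euclidean level-$\alpha$ test has power at most*
$$\alpha+C(B,\Lambda)\,\frac{n}{(pq)^2}$$
*at $(P_f,P_0)$.*

**(iii)** *For every integer $k$ there are $B,n_0,p_0$, depending only on $k,\Lambda,\alpha,\beta$, with the following property. For $p\ge p_0$ there is $f$ as in (4) such that $P_f$ and $P_0$ have the same mixed moments up to order $k$, yet $\phi_t$ has power at least $1-\beta$ at $(P_f,P_0)$ for all $n\ge n_0$ and $t\in[\Lambda^{-1},\Lambda]$.*

Part (i) concerns a change of row covariance, the setting in which LLYZ observed a large gain. By Theorem 3, vectorization costs a factor $p$ there. Parts (ii) and (iii) give the larger gap between a bounded sample size and one of order $(pq)^2$. These lower bounds hold regardless of computational cost.

The exponent in (ii) cannot be increased. The function constructed for (iii) has a Lipschitz constant polynomial in $pq$, and $Ef^2\ge c$. Compare the two sample means of $f(Ux/\|x\|)$ and maximize over $U\in O(pq)$. Hoeffding's inequality on a net of $O(pq)$ shows that this Euclidean test succeeds once $n\ge C(pq)^2\log(pq)$.

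### 4.2 An energy distance for the nuclear norm

The energy distance is nonnegative because the Euclidean norm is of negative type (Lyons, 2013). The nuclear norm is not. For the rotations and reflections of Section 2.1, with primes denoting independent copies,
$$2E\|X-Y\|_*-E\|X-X'\|_*-E\|Y-Y'\|_*=4-16/\pi<0 .$$
The determinant kernel shows that this obstruction disappears for large concentrated matrices.

Let $p\to\infty$, with $P$ and $Q$ being $\tau$-concentrated and $\|M_P-M_Q\|_{\rm op}\le\tau\sqrt p$. Suppose that the expected eigenvalue distribution of $(ZZ^T/p)^{1/2}$ converges weakly to $\mu_{PP}$, $\mu_{PQ}$ and $\mu_{QQ}$ for $Z=X-X'$, $X-Y$ and $Y-Y'$, respectively. Such limits always exist along subsequences.

**Theorem 6** **(i)** *We have*
$$2\int x\,d\mu_{PQ}\ \ge\ \int x\,d\mu_{PP}+\int x\,d\mu_{QQ},$$
*with equality if and only if $\mu_{PP}=\mu_{PQ}=\mu_{QQ}$.*

**(ii)** *Suppose that the three limits are not all equal, and fix $n=m\ge2$. If $K_t(Z)$ in (3) is replaced by $-\|Z\|_*$, the permutation p-value equals $2/\binom{2n}{n}$ with probability tending to one. The same holds for the DPCD itself, for every $t$ outside a discrete subset of $(0,\infty)$.*

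Thus a single statistic with no tuning parameter detects every difference among the three spectra. For $n=4$ the p-value is $1/35$. The theorem applies, for example, to a square standard Gaussian matrix and $\sqrt p$ times a uniform rotation. These have the same mean and covariance, but $\mu_{PP}$ has support $[0,2\sqrt2]$ and $\mu_{QQ}$ is carried by $[0,2]$.

### 4.3 Earlier results and methods

Chen and Qin (2010) and Li and Chen (2012) give high-dimensional tests for means and covariances of vectors. Both tests are Euclidean. Touloumis et al. (2015, 2021) use the matrix structure to test means and covariances in a Kronecker model, with a separate statistic for each parameter. Gao and Shao (2023) develop high-dimensional theory for the MMD with Euclidean kernels. Ouimet (2026) studies an omnibus test for positive-definite matrices of fixed size. We know of no earlier minimax result for a determinant kernel in growing dimension.

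Several ingredients of our proofs are known. The decomposition of spectral statistics into convex functions follows Guionnet and Zeitouni (2000). The comparison of $\log E\det$ with $E\log\det$ is studied by Ben Arous et al. (2022), and rank-one Fourier integrals are related to limiting spectra by Guionnet and Maïda (2005). Theorem 1 applies the Cauchy–Schwarz argument of Chapman and Robbins (1951) to characteristic functions. Theorem 3(ii) is a standard mixture bound, as in Cai and Ma (2013). Theorem 5(ii) uses second-order concentration in the manner of Bobkov et al. (2017).

## 5. Discussion

Bilinear projections do not identify every matrix law, but for large matrices they give optimal power against natural alternatives. The kernel has bounded relative fluctuations, and its relative discrepancy controls whole row and column resolvents. Vectorization loses this information, at a cost as large as $(pq)^2$ observations.

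The results have three limitations. The dimensions $p$ and $q$ must be comparable. The bandwidth is deterministic, so we cover the order of the median rule of LLYZ but not its dependence on the data. Finally, we have not determined whether the logarithmic factors in Theorem 4 are necessary.

## Appendix A: Proofs

The auxiliary Lemmas 1–4 are in Appendix B. We write $K=K_t$, $h=h_t(P,Q)$ and $\kappa=\kappa_{PP}+\kappa_{QQ}$. Let $\nu_P$ be the probability law with density $|\varphi_P|^2/\kappa_{PP}$ with respect to the Gaussian law of $(a,b)$.

**Proof of Theorem 1.** We may assume $h^2\le1/2$, so that $\kappa_{PQ}=(1-h^2)\kappa/2\ge\kappa/4$. The triangle inequality gives $h^2\kappa\ge(\sqrt{\kappa_{PP}}-\sqrt{\kappa_{QQ}})^2$. Hence $|\log(\kappa_{PP}/\kappa_{QQ})|\le Ch$.

If $\psi(a,b)$ is real and $\nu_P(\psi)=0$, the Cauchy–Schwarz inequality gives
$$|\langle\psi\varphi_P,\varphi_Q\rangle|=|\langle\psi\varphi_P,\varphi_Q-\varphi_P\rangle|\le h\kappa\,\nu_P(\psi^2)^{1/2}\le4h\,\kappa_{PQ}\,\nu_P(\psi^2)^{1/2}. \tag{5}$$
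For fixed $Z$, integrating $e^{i\sqrt\gamma a^TZb}$ over $b$ gives $e^{-\gamma\|Z^Ta\|^2/2}$. This weight turns the law of $a$ into $K(Z)$ times $N(0,R)$.

First take $\psi=a^TAb$ with $\|A\|=1$. Since $|\varphi_P|^2$ is even in $b$, we have $\nu_P(\psi)=0$. Gaussian integration gives
$$\langle\psi\varphi_P,\varphi_Q\rangle=i\sqrt\gamma\,\kappa_{PQ}\langle A,E^*_{PQ}(RZ)\rangle$$
and
$$E_b\{\psi^2e^{i\sqrt\gamma a^TZb}\}=e^{-\gamma\|Z^Ta\|^2/2}\{\|A^Ta\|^2-\gamma(a^TAZ^Ta)^2\}.$$
The second identity implies $\nu_P(\psi^2)\le E^*_{PP}\operatorname{tr}(A^TRA)\le1$. By (5), $\sqrt\gamma\|E^*_{PQ}(RZ)\|\le4h$.

Next take $\psi=a^TAa-E^*_{PP}\langle A,R\rangle$, with $A$ symmetric and $\|A\|=1$. Under $\nu_P$, the vector $a$ is a mixture of the laws $N(0,R)$, with $R$ weighted as in $E^*_{PP}$. Hence $\nu_P(\psi)=0$ and
$$\nu_P(\psi^2)=2E^*_{PP}\operatorname{tr}\{(AR)^2\}+\operatorname{Var}^*_{PP}\langle A,R\rangle .$$
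The first term is at most 2. With $Z=X-X'$ and $F=\langle A,R\rangle$, the second is at most
$$\kappa_{PP}^{-1}(EK^2)^{1/2}\{E(F-EF)^4\}^{1/2}\le C,$$
by Lemmas 1 and 2. Now (5) gives $\|E^*_{PQ}R-E^*_{PP}R\|\le Ch$. Exchanging $P$ and $Q$ bounds the third term of $\Delta_t$. Exchanging rows and columns bounds the fourth. ∎

**Proof of Theorem 2.** We apply Lemma 3. Since $\kappa_{PQ}\le\kappa$, Lemma 1 gives $V_2\le C\kappa^2$.

Put $\Phi(x)=\exp(i\sqrt\gamma a^Txb)\in L^2$. Then $w(x)=\langle\Phi(x),\varphi_P-\varphi_Q\rangle$. The second-moment operator of $\Phi(X)$ has squared Hilbert–Schmidt norm $EK^2(X-X')\le V_2$. Therefore $Ew^2(X)\le V_2^{1/2}D$, and the same holds for $Y$. So $V_1\le C\kappa D$.

The condition of Lemma 3 now holds as soon as $D\ge C\kappa/(n\beta\sqrt\alpha)$. ∎

**Proof of Theorem 3.** (i) The laws in $\mathcal G_\tau$ are $\tau$-concentrated. By Theorem 2, it suffices to show that $\rho(P,Q)\le Ch$ when $h$ is below a small constant.

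Rescale the covariance factors so that $\operatorname{tr}\Sigma_P=\operatorname{tr}\Sigma_Q=p$. All eigenvalues remain in $[\tau^{-2},\tau^2]$. Assume without loss of generality that $\kappa_{PP}\ge\kappa_{QQ}$. We have $\varphi_Q/\varphi_P=e^{-u+iv}$, where
$$u=\tfrac\gamma2\{(a^T\Sigma_Qa)(b^T\Psi_Qb)-(a^T\Sigma_Pa)(b^T\Psi_Pb)\},\qquad v=\sqrt\gamma\,a^T(M_Q-M_P)b.$$
Consequently,
$$\nu_P(|1-e^{-u+iv}|^2)=D/\kappa_{PP}\le2h^2. \tag{6}$$

Say that an inequality holds *typically* if its constants can be chosen to make its $\nu_P$-probability as close to one as desired. Under $\nu_P$, the conditional law of $a$ given $b$ is $N(0,\Gamma_b)$, where
$$\Gamma_b=\{I+2\gamma(b^T\Psi_Pb)\Sigma_P\}^{-1}\preceq I.$$
The symmetric statement holds for $b$ given $a$. By Markov's inequality, typically $\|a\|^2,\|b\|^2\le Cp$, and then both conditional covariances are at least $cI$.

For a polynomial $g$ of degree at most two in a Gaussian vector, $\Pr\{|g|<\delta(Eg^2)^{1/2}\}\le C\sqrt\delta$ (Carbery and Wright, 2001). So, for a symmetric matrix $A$ depending only on $b$, typically $|a^TAa|\ge c\|A\|$. If $A\succeq0$, then also typically $a^TAa\ge c\operatorname{tr}A$. The same holds with $a$ and $b$ exchanged. In particular, typically
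$$cp\le\|a\|^2,\|b\|^2\le Cp. \tag{7}$$

Markov's inequality also shows that typically $|a^T(\Sigma_Q-\Sigma_P)a|\le C\sqrt p\,\|\Sigma_Q-\Sigma_P\|$. By (6), typically $|u|\le Ch$ when $h$ is small.

Apply these bounds to $u$, first as a quadratic form in $a$ and then as one in $b$. At a point where they all hold, we obtain
$$\|\Sigma_Q-x\Sigma_P\|\le Ch,\qquad\|\Psi_Q-y\Psi_P\|\le Ch,\qquad x=\frac{b^T\Psi_Pb}{b^T\Psi_Qb},\quad y=\frac{a^T\Sigma_Pa}{a^T\Sigma_Qa}.$$
Taking the trace in the first inequality gives $|1-x|\le Ch/\sqrt p$, so $\|\Sigma_Q-\Sigma_P\|\le Ch$. It follows that $|1-y|\le Ch/\sqrt p$, so $\|\Psi_Q-\Psi_P\|\le Ch$. Since $S=\Sigma\operatorname{tr}\Psi/q$ and $\widetilde S=\Psi$, both covariance terms of $\rho^2$ are at most $Ch^2$.

For the mean, put $M=M_Q-M_P$ and use $|1-e^{-u+iv}|\ge|\sin v|$. Conditioning on $b$ in (6) gives
$$2h^2\ge\tfrac12\nu_P\{1-\exp(-2\gamma\,b^TM^T\Gamma_bMb)\}\ge c\min(1,\|M\|^2/p),$$
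because typically $\Gamma_b\succeq cI$ and $\|Mb\|^2\ge c\|M\|^2$.

(ii) For any prior on $P$, the average power at $(P,P_0)$ is at most $\alpha+\chi/2$, where
$$1+\chi^2=E\Big(\int\frac{dP}{dP_0}\frac{dP'}{dP_0}\,dP_0\Big)^n \tag{8}$$
and $P,P'$ are independent draws from the prior. We may assume that $nr^2$ is small, since otherwise the claim is trivial.

If $M$ has independent symmetric entries $\pm r/\sqrt q$, then (8) equals $\cosh(nr^2/q)^{pq}\le\exp(Cn^2r^4)$. If $\Sigma=I+rzz^T$, where $z$ has independent symmetric entries $\pm p^{-1/2}$, then (8) equals
$$E(1-r^2\langle z,z'\rangle^2)^{-nq/2}\le E\exp(nqr^2\langle z,z'\rangle^2)\le(1-2nqr^2/p)^{-1/2}.$$
The case of $\Psi$ is symmetric. In each case $\rho(P,P_0)\ge r$ and $\chi^2\le Cnr^2$. ∎

**Proof of Theorem 4.** Put $\bar h=\max_{j\le J}h_{j/J}(P,Q)$. We show that
$$\min\{1,\rho(P,Q)\}\le C\log^2(np)\,(\bar h+1/n). \tag{9}$$
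The hypothesis then makes $n\bar h^2/\sqrt J$ large, and Theorem 2 at level $\alpha/J$ finishes the proof. By Theorem 1, we may assume that $\Delta_{j/J}\le C\bar h$ for all $j$.

*Step 1: analytic approximation.* Let $Z$ be one of the three differences, and let $\|A\|=1$. Let $F_t(Z)$ be one of
$$\langle A,R\rangle,\qquad\langle A,\widetilde R\rangle,\qquad tp^{-1/2}\langle A,RZ\rangle.$$
For $0\le t\le1$ we have $|F_t|\le C\sqrt p$, and $F_0$ is deterministic.

Linear functions of $Z$ are sub-Gaussian and $\|EZ\|_{\rm op}\le\tau\sqrt p$. A net argument therefore gives a constant $L\geq1$ such that $\Omega=\{\|Z\|_{\rm op}\le L\sqrt p\}$ has probability at least $1-e^{-8p}$.

Let $\theta_j(x)=x^{2j}$ on $[-L,L]$, extended by its tangent lines. Put $\xi_j=\sum_i\theta_j(s_i(Z)/\sqrt p)$, where the $s_i$ are the singular values. As in Lemma 1, $\xi_j$ is convex and $2jL^{2j-1}$-Lipschitz. For complex $t$ with $|t|\le r\le1/(2L^2)$, define
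$$\zeta_t=\sum_{j\ge1}\frac{(-t)^j}{2j}(\xi_j-E\xi_j),\qquad\bar\zeta=\sum_{j\ge1}\frac{r^j}{2j}|\xi_j-E\xi_j| .$$
Then $|\zeta_t|\le\bar\zeta$, and $\bar\zeta$ has sub-Gaussian norm at most $Cr$. Fix a constant $r$ so small that $Ee^{\bar\zeta}\le5/4$. Then $|E(1_\Omega e^{\zeta_t})-1|\le1/2$. The function
$$t\longmapsto \frac{E(1_\Omega e^{\zeta_t}F_t)}{E(1_\Omega e^{\zeta_t})} \tag{10}$$
is therefore analytic and bounded by $C\sqrt p$ for $|t|<r$.

On $\Omega$, the kernel $K_t(Z)$ is a deterministic multiple of $e^{\zeta_t}$. Lemma 1 and the Cauchy–Schwarz inequality give $E^*1_{\Omega^c}\le Ce^{-4p}$. So (10) is within $Ce^{-p}\le C/n$ of $E^*F_t$ on $[0,r)$. Its derivative at zero is $E(\partial_tF_0\mid\Omega)$, which is within $C/n$ of $E\partial_tF_0$.

*Step 2: extrapolation to $t=0$.* Let $g(t)$ be one of
$$\langle A,E^*_{PP}R-E^*_{QQ}R\rangle,\qquad\langle A,E^*_{PP}\widetilde R-E^*_{QQ}\widetilde R\rangle,\qquad tp^{-1/2}\langle A,E^*_{PQ}(RZ)\rangle .$$
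Then $g(0)=0$ and $|g(j/J)|\le C\bar h$. The corresponding values of $g'(0)$ are
$$-\frac{2q}{p}\langle A,S_P-S_Q\rangle,\qquad-2\langle A,\widetilde S_P-\widetilde S_Q\rangle,\qquad p^{-1/2}\langle A,M_P-M_Q\rangle .$$

Truncate the Taylor series of the analytic approximation from Step 1 at degree $k=\lceil\log_2(np)\rceil$. This gives a polynomial $\Pi$ with $|\Pi-g|\le C/n$ on $[0,r/2]$ and $|\Pi'(0)-g'(0)|\le C/n$.

On this interval, Markov's polynomial inequality gives $\max|\Pi'|\le(4k^2/r)\max|\Pi|$. If $J\ge8k^2/r$, it follows that $\max|\Pi|$ is at most twice the maximum over the points $j/J$, $j\ge0$, in the interval. Hence $|g'(0)|\le Ck^2(\bar h+1/n)$. Maximizing over $A$ proves (9). ∎

**Proof of Proposition 1.** Contamination multiplies both characteristic functions by that of $N$, whose modulus lies in $[1-2\epsilon,1]$. The new value of $D$ is therefore at least $(1-2\epsilon)^2D$.

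We have $K^2(Z)=E\exp(i\langle T+T',Z\rangle)$, where $T,T'$ are independent copies of $\sqrt\gamma\,ab^T$. So the two within-sample values of $EK^2$ are squared $L^2$ norms of characteristic functions, and they do not increase. The between-sample value is at most their geometric mean. Thus $V_2\le C\kappa^2$ still holds with the uncontaminated $\kappa$, and the proof of Theorem 2 applies. The lower bounds on $h_t$ behind Theorems 3(i) and 4 are unchanged. ∎

**Proof of Theorem 5.** Put $d=pq$, and let $U$ be uniform on $SO(d)$. A Euclidean test has the same power at $(P,P_0)$ as at $(UP,P_0)$. We may therefore use (8) with the prior $UP$.

(i) Let $E_0$ be a $p\times p$ diagonal matrix with trace zero and entries $\pm1$, apart from one zero if $p$ is odd. Take $M=0$, $\Psi=I$ and $\Sigma=I+\delta E_0$, where $\delta=r/\|E_0\|$. Then $\rho(P,P_0)=r$ and $\delta^2\le2r^2/p$.

Put $A=I_q\otimes E_0$ and $W=AUAU^T$. Formula (8) becomes $Ee^{nF(U)}$, where
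$$F=-\tfrac12\log\det(I-\delta^2W)=\sum_{j\ge1}\frac{\delta^{2j}}{2j}\operatorname{tr}W^j .$$

We have $E\operatorname{tr}W=0$. The matrix $V=UAU^T$ is isotropic in the space of traceless symmetric matrices, and $\|V\|^2\le d$. The quadratic form $V\mapsto\operatorname{tr}(AVAV)$ has trace at most $\{(\operatorname{tr}A)^2+\operatorname{tr}A^2\}/2\le d/2$ on that space. Hence $E\operatorname{tr}W^2\le1$. Since $\|W\|_{\rm op}\le1$,
$$EF\le\delta^4+\delta^6d\le C\delta^2 .$$

Moreover, $\|\nabla F\|\le C\delta^2\sqrt d$. Lemma 4 gives $1+\chi^2\le\exp(Cn\delta^2+Cn^2\delta^4)$, which proves (i).

(ii) We may assume $p,q\ge5$. Let $\pi$ be the representation of $SO(d)$ on $L^2$ of the sphere, and put $F(U)=\langle f,\pi(U)f\rangle$. Then $EF=0$, and (8) equals $E(1+F)^n\le Ee^{nF}$.

For skew-symmetric $A$, let $L_Af$ be the derivative of $\pi(e^{sA})f$ at $s=0$. For an orthonormal basis $(A_i)$ of the skew-symmetric matrices,
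$$\sum_i\|L_{A_i}f\|_2^2=\tfrac12E\|\nabla f\|^2\le Bd. \tag{11}$$
We claim that
$$\|L_Af\|_2^2\le C\|A\|^2/d. \tag{12}$$

Write $\mathcal A_p$ and $\mathcal S_p$ for the skew-symmetric and the traceless symmetric $p\times p$ matrices. Under $O(p)\times O(q)$,
$$\mathcal A_d=(\mathcal A_p\otimes I)\oplus(I\otimes\mathcal A_q)\oplus(\mathcal A_p\otimes\mathcal S_q)\oplus(\mathcal S_p\otimes\mathcal A_q).$$
Since $f$ depends only on singular values, the quadratic form $A\mapsto\|L_Af\|_2^2$ is invariant under this group and vanishes on the first two summands. The last two are irreducible and have dimension at least $cd^2$. Every nonzero eigenvalue of the form thus has multiplicity at least $cd^2$. With (11), this proves (12).

Now consider
$$g(U)=\|\nabla F(U)\|=\sup_{\|A\|=1}\langle\pi(U)^{-1}f,L_Af\rangle .$$
Applying (12) to both factors shows that $g$ is $C/d$-Lipschitz.

Let $f_j$ be the component of $f$ in the spherical harmonics of degree $j$, a space of dimension $N_j$. Polynomials of degree at most three that are invariant under $O(p)\times O(q)$ are constant on the sphere. Hence $f_j=0$ for $j\le3$. Schur orthogonality and (11) give
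$$Eg^2=\sum_{j\ge4}\frac{\|f_j\|_2^2}{N_j}\sum_i\|L_{A_i}f_j\|_2^2\le\frac{Bd}{N_4}\le\frac C{d^3}.$$

By Lemma 4, $g$ therefore has sub-Gaussian norm at most $Cd^{-3/2}$. Applying Lemma 4 again, now to $nF$, we obtain
$$Ee^{nF}\le E\exp(Cn^2g^2/d)\le1+Cn^2/d^4\qquad\text{for }n\le cd^2.$$
This proves (ii), the claim being trivial for larger $n$.

(iii) Fix a multiple $\ell>k$ of four. Constants below may depend on $\ell$.

*Step 1: a harmonic to which the kernel responds.* The reproducing kernel of the harmonics of degree $\ell$ is $N_\ell G_\ell(\langle x,y\rangle)$. By Laplace's formula,
$$G_\ell(s)=E(s+i\sqrt{1-s^2}\,w)^\ell,$$
where $w$ is a coordinate of a uniform point of the sphere in $\mathbb R^{d-1}$. For independent uniform unit vectors $u\in\mathbb R^p$ and $v\in\mathbb R^q$, put $e(x)=N_\ell\,EG_\ell(u^Txv)$. This harmonic depends only on the singular values. Its value at every rank-one point of the sphere is
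$$\|e\|_2^2=N_\ell\,EG_\ell(u_1v_1).$$
As $p\to\infty$, with independent standard normal $g_1,g_2,g_3$,
$$d^{\ell/2}EG_\ell(u_1v_1)\to E(g_1g_2+ig_3)^\ell=(\ell-1)!!\,E(g_1^2-1)^{\ell/2}>0.$$
Since $N_\ell\sim d^\ell/\ell!$, the normalized harmonic $e_1=e/\|e\|_2$ is at least $cd^{\ell/4}$ at rank-one points.

Let $H(x)=d^{-\ell/2}\|x\|^\ell e_1(x/\|x\|)$, a harmonic polynomial. For independent $G,G'\sim P_0$, let $\bar K(x)=EK(x-G')$ and $\kappa_0=E\bar K(G)$. The Hecke–Bochner identity states that
$$E\{H(G)e^{i\langle T,G\rangle}\}=i^\ell H(T)e^{-\|T\|^2/2}.$$
With $T=\sqrt\gamma\,ab^T$, it gives
$$\frac{E\{H(G)\bar K(G)\}}{\kappa_0}=\nu_{P_0}\{H(T)\}\ge c\,d^{-\ell/4}\,\nu_{P_0}(\|T\|^\ell)\ge c. \tag{13}$$
The last step uses (7), by which typically $\|T\|^2\ge cp$.

*Step 2: truncation with exact moment matching.* Invariant polynomials are polynomials in the traces $\operatorname{tr}(xx^T)^j$. So the invariant harmonics of degree at most $\ell$ span a space of bounded dimension. Complete $e_1$ to an orthonormal basis $(e_i)$ of this space, each element having a single degree. Gaussian hypercontractivity gives $\|e_i\|_4\le C$, and $E\|\nabla e_i\|^2\le\ell(\ell+d-2)$.

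Let $\tilde e_i$ be $e_i$ truncated at $\pm L$. Then $\|\tilde e_i-e_i\|_2\le C/L$. For large $L$, the matrix $(\langle\tilde e_i,e_j\rangle)$ is close to the identity. Hence there is a combination $\tilde f$ of the $\tilde e_i$ with
$$\langle\tilde f,e_j\rangle=\delta_{1j},\qquad\|\tilde f-e_1\|_2\le C/L,\qquad|\tilde f|\le C_0L,\qquad E\|\nabla\tilde f\|^2\le Cd.$$
Put $f=\tilde f/(C_0L)$. It satisfies (4). By invariance it is orthogonal to every polynomial of degree less than $\ell$, so the moments match.

Lemma 1 gives $E\bar K^2(G)\le C\kappa_0^2$. Also $H(G)-e_1(G/\|G\|)\to0$ in $L^2$. For a large constant $L$ and $p\ge p_0$, (13) therefore yields
$$\kappa_{P_fP_0}-\kappa_0=E\{f(G/\|G\|)\bar K(G)\}\ge c\kappa_0 .$$
The left side is at most $(D\kappa_0)^{1/2}$, so $D\ge c\kappa_0$.

Finally, $P_f\le2P_0$. Hence $\kappa_{P_fP_f}\le4\kappa_0$, and $P_f$ is $\tau$-concentrated for an absolute $\tau$. Thus $h_t(P_f,P_0)\ge c$, and Theorem 2 applies. ∎

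**Proof of Theorem 6.** (i) For $s>0$, put $\ell_{PQ}(s)=\int\log(s+x^2)\,d\mu_{PQ}$, and define $\ell_{PP}$ and $\ell_{QQ}$ likewise. These functions are analytic. Their derivatives are Stieltjes transforms, so they determine the three measures.

We have
$$\det(sI+ZZ^T/p)^{-1/2}=(2\pi)^{-p/2}\int_{\mathbb R^p}e^{-s\|a\|^2/2}\,E_be^{ia^TZb/\sqrt p}\,da .$$
Call its expectation $I_{PQ}(s)$. For $|u|<s$, split the Gaussian factor as $e^{-(s+u)\|a\|^2/4}e^{-(s-u)\|a\|^2/4}$. The Cauchy–Schwarz inequality gives
$$I_{PQ}(s)^2\le I_{PP}(s+u)\,I_{QQ}(s-u).$$
The expected spectral distributions have bounded second moments. By Lemma 1, it follows that $-(2/p)\log I_{PQ}(s)\to\ell_{PQ}(s)$. Therefore
$$2\ell_{PQ}(s)\ge\ell_{PP}(s+u)+\ell_{QQ}(s-u). \tag{14}$$

In particular, $e=2\ell_{PQ}-\ell_{PP}-\ell_{QQ}\ge0$. Since $x=\pi^{-1}\int_0^\infty\log(1+x^2/y^2)\,dy$ for $x\ge0$, the difference of the two sides in (i) is
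$$\mathcal E=\pi^{-1}\int_0^\infty e(y^2)\,dy\ge0.$$

If $\mathcal E=0$, then $e\equiv0$, so $u=0$ maximizes the right side of (14) for every $s$. Hence $\ell_{PP}'=\ell_{QQ}'$ and $\mu_{PP}=\mu_{QQ}$. Then $e\equiv0$ gives $\mu_{PQ}=\mu_{PP}$. The converse is immediate.

(ii) For $n=m$, the statistic of a split of the pooled sample is a decreasing function of the sum of the kernel values across that split. It suffices to show that the true split uniquely minimizes this sum, up to exchanging its two sides. Every other split separates two of the $X_i$ and two of the $Y_j$.

For the nuclear norm, concentration shows that each $p^{-3/2}\|Z\|_*$ converges in probability to the first moment of the corresponding limit. Adding $u_i+u_j$ to the kernel value of each pair $(i,j)$ changes no permuted statistic. We can thus arrange that the normalized kernel values converge to $\mathcal E/2>0$ within the groups and to zero between them. The claim follows.

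For the DPCD, analyticity shows that the three numbers $\ell(1/t)$ are not all equal when $t$ is outside a discrete set. Since $e\ge0$, we then have $\ell_{PQ}(1/t)>\min\{\ell_{PP}(1/t),\ell_{QQ}(1/t)\}$. By Lemma 1, with probability tending to one, all kernel values within one of the groups are exponentially larger than all values between the groups. As the kernel is positive, the claim follows again. ∎

## Appendix B: Lemmas 1–4

In Lemmas 1 and 2, $Z$ is the difference of two independent $\tau$-concentrated matrices. Conditioning on each in turn shows that $Z$ is $\sqrt2\tau$-concentrated.

**Lemma 1** *For all $t>0$ and $\lambda\in\mathbb R$,*
$$E\exp\{\lambda(\log K_t(Z)-E\log K_t(Z))\}\le e^{\lambda^2\tau^2t}.$$
*In particular, $0\le\log EK_t-E\log K_t\le\tau^2t$ and $EK_t^2\le e^{4\tau^2t}(EK_t)^2$.*

**Proof** If $g$ is even, convex and $L$-Lipschitz, then $Z\mapsto\sum_ig(s_i(Z))$ is convex and $L\sqrt p$-Lipschitz. This follows from convexity of trace functions and the Hoffman–Wielandt inequality.

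The derivative of $\frac12\log(1+x^2)$ increases to $1/2$ on $[0,1]$ and then decreases to zero. This function is therefore a difference of two even convex $1/2$-Lipschitz functions. Hence $\log K_t$ is a difference of two convex $\sqrt t/2$-Lipschitz functions. The Cauchy–Schwarz inequality gives the first claim, and Jensen's inequality gives the rest. ∎

**Lemma 2** *Suppose that $EZ=0$, $t\le\Lambda$ and $\|A\|=1$. Then $F=\langle A,R\rangle$ satisfies $E(F-EF)^4\le C(\tau,\Lambda)$. The same holds for $\widetilde R$.*

**Proof** The matrices $R$ and $\widetilde R$ are the diagonal blocks of
$$\left\{I-i\sqrt\gamma\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}\right\}^{-1},$$
which has operator norm at most one. Differentiation gives $\|\nabla F\|\le\sqrt{2\gamma}$ and $\|\nabla^2F\|_{\rm op}\le4\gamma$. So $F$ is the difference of the convex functions $F+2\gamma\|Z\|^2$ and $2\gamma\|Z\|^2$.

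On the ball of radius $E\|Z\|+p\le Cp$, both functions have gradients bounded by $C$. Taking suprema of tangent planes, extend them from this ball to convex $C$-Lipschitz functions $f_1$ and $f_2$. These have bounded fourth central moments. The remainder $F-f_1+f_2$ vanishes on the ball and is $C$-Lipschitz. It is therefore bounded in absolute value by $C(\|Z\|-E\|Z\|)_+$, which has a bounded fourth moment. ∎

The last two lemmas are published results.

**Lemma 3** (Kim et al., 2022, Theorem 4.1) *For a symmetric kernel $K$, let $w(x)=EK(x-X)-EK(x-Y)$. Put*
$$V_1=\max\{\operatorname{Var}w(X),\operatorname{Var}w(Y)\},$$
$$V_2=\max\{EK^2(X-X'),EK^2(X-Y),EK^2(Y-Y')\}.$$
*There is an absolute constant $C$ such that the level-$\alpha$ permutation test based on (3) has power at least $1-\beta$ whenever its mean $D$ satisfies*
$$D\ge C\max\Big\{\sqrt{\frac{V_1}{\beta n}},\ \frac1n\sqrt{\frac{V_2}{\alpha\beta}}\Big\}.$$

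**Lemma 4** *Let $U$ be uniform on $SO(d)$, $d\ge3$, with the Riemannian metric induced by the Frobenius norm. There is an absolute constant $C$ such that every Lipschitz function $F$ satisfies*
$$Ee^{F(U)-EF(U)}\le E\exp\{C\|\nabla F(U)\|^2/d\}.$$

This combines the logarithmic Sobolev inequality on $SO(d)$ (Meckes, 2019, Theorem 5.16) with the exponential inequality of Bobkov and Götze (1999).

## References

R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electronic Communications in Probability*, 20(72), 2015.

G. Ben Arous, P. Bourgade, and B. McKenna. Exponential growth of random determinants beyond invariance. *Probability and Mathematical Physics*, 3:731–789, 2022.

S. G. Bobkov, G. P. Chistyakov, and F. Götze. Second-order concentration on the sphere. *Communications in Contemporary Mathematics*, 19, 2017.

S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163:1–28, 1999.

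T. T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, 19:2359–2388, 2013.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

S. Chakraborty and X. Zhang. A new framework for distance and kernel-based metrics in high dimensions. *Electronic Journal of Statistics*, 15:5455–5522, 2021.

D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22:581–586, 1951.

S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 38:808–835, 2010.

J. A. Cuesta-Albertos, R. Fraiman, and T. Ransford. A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability*, 20:201–209, 2007.

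H. Gao and X. Shao. Two sample testing in high dimension via maximum mean discrepancy. *Journal of Machine Learning Research*, 24, 2023.

A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773, 2012.

A. Guionnet and M. Maïda. A Fourier view on the R-transform and related asymptotics of spherical integrals. *Journal of Functional Analysis*, 222:435–490, 2005.

A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electronic Communications in Probability*, 5:119–136, 2000.

I. Kim, S. Balakrishnan, and L. Wasserman. Minimax optimality of permutation tests. *Annals of Statistics*, 50:225–251, 2022.

M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

J. Li and S. X. Chen. Two sample tests for high-dimensional covariance matrices. *Annals of Statistics*, 40:908–940, 2012.

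J. Liu, J. Li, J. You, and R. Zhang. Two-sample robust nonparametric tests for matrix-valued data: a double projection-averaging method. Manuscript.

R. Lyons. Distance covariance in metric spaces. *Annals of Probability*, 41:3284–3305, 2013.

E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

F. Ouimet. A two-sample test for symmetric positive definite matrix distributions using Wishart kernel density estimators. arXiv:2603.13935, 2026.

A. Ramdas, S. J. Reddi, B. Póczos, A. Singh, and L. Wasserman. Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655, 2015.

G. J. Székely and M. L. Rizzo. Energy statistics: a class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143:1249–1272, 2013.

A. Touloumis, J. C. Marioni, and S. Tavaré. Hypothesis testing for the covariance matrix in high-dimensional transposable data with Kronecker product dependence structure. *Statistica Sinica*, 31:1309–1329, 2021.

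A. Touloumis, S. Tavaré, and J. C. Marioni. Testing the mean matrix in high-dimensional transposable data. *Biometrics*, 71:157–166, 2015.

J. Yan and X. Zhang. Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika*, 110:411–430, 2023.

C. Zhu and X. Shao. Interpoint distance based two sample tests in high dimension. *Bernoulli*, 27:1189–1211, 2021.
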